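# When Division Does Not Pay: Electoral Shocks and the Limits of Constituency Insurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do office-seeking parties always profit from a more divided electorate? In the model of Bonomi (2026), with quadratic policy loss and a wide uniform popularity shock, they do, and their platforms move apart. I ask how much of this survives when the shock is smooth, symmetric, single-peaked, and has full support. For every such shock, voter polarization can shrink the platform gap of the unique pure equilibrium by an arbitrary factor. If the shock has a finite mean, polarization can also hurt both parties. The limits are exact for mirror-image equilibria of symmetric one-issue electorates, when the shock density has nondecreasing elasticity. There, polarization always pays if and only if the shock has no finite mean. It never destroys more than one quarter of the parties' gain from differentiation, and one quarter is sharp.

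## 1 Introduction

> "… each party strives to make its platform as much like the other's as possible."
>
> — Harold Hotelling, *Stability in Competition* (1929)

A party that fears a wipeout values voters who stay with it in a bad year. Bonomi (2026) builds a theory of polarization on this motive. Two identical parties have diminishing returns to power and face a common popularity shock, so they separate to secure loyal constituencies. When the two halves of the electorate move apart, the platforms follow and both parties gain. A party even gains when its opponents become more extreme.

Divergence holds in that paper for general shocks. The comparative statics are proved for a uniform shock so wide that every group, however extreme, is equally likely to be on the verge of switching. It is natural to expect similar results for normal or logistic shocks. This paper shows that they fail, and measures how badly.

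I first construct four-type electorates with a unique pure equilibrium, up to party labels. Under any smooth, symmetric, single-peaked shock with full support, polarization can shrink the platform gap by any factor, and alienating a hostile group can backfire. If the shock has a finite mean, polarization can leave both parties worse off (Theorem 1). The construction works for every strictly concave value of power and every power rule in the model that is continuous at zero.

I then find the exact boundary for symmetric electorates, comparing equilibria whose platforms mirror each other. Suppose the elasticity of the shock density is nondecreasing, as it is for all log-concave and Student distributions. Polarization always pays precisely when the tails are at least as heavy as the Cauchy's (Proposition 1). Whatever the tails, if polarization multiplies the gap by $t<1$, each party keeps at least the fraction

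$$1-t+t^2\ \ge\ \tfrac34$$

of its gain from differentiation. Every point of this curve can be approached (Theorem 2).

Finally, suppose the shock is log-concave and the marginal value of power varies by a bounded factor. Then the gap in every pure equilibrium lies below a ceiling that does not depend on the electorate, the number of issues, or the power rule. For logistic shocks, the bound on the squared gap is sharp up to an additive constant (Theorem 3).

The force behind these results is familiar from Lindbeck and Weibull (1987): a group's influence is proportional to the shock density at its switching point. Zakharov and Sorokin (2014), Sorokin and Zakharov (2018), and Bernhardt, Buisseret and Hidir (2020) study divergence when payoffs are nonlinear in votes or seats. Ashworth and Bueno de Mesquita (2009) show that predictions about divergence can depend on how uncertainty is modeled. The closest reversal is in Denter (2025), where greater ideological distance between partly policy-motivated parties can moderate their policies. Here it is the voters who move, the parties care only about power, and the main question concerns their payoffs. The polynomial $1-t+t^2$ also underlies the $4/3$ bound for selfish routing (Roughgarden and Tardos, 2002), although I use no routing result. To my knowledge, the tail threshold, the sharp loss bound, and the ceiling are new.

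Section 2 sets up the model. Section 3 gives the reversals, Section 4 their exact limits, and Section 5 the ceiling. Section 6 concludes. Proofs are in the appendix.

## 2 Power, Shocks, and Constituencies

### 2.1 The platform game

The game is Bonomi's, with quadratic loss. There are finitely many voter types, with shares $s_i>0$ and bliss points $x_i\in\mathbb R^K$, not all equal. Parties $A$ and $B$ simultaneously choose $a,b\in\mathbb R^K$. Type $i$ votes for $A$ when

$$\Delta_i=\|b-x_i\|^2-\|a-x_i\|^2$$

is at least the common shock $\xi$.

A party with vote share $s$ receives $\nu(s)=U(\rho(s))$. The power rule $\rho$ is strictly increasing, with $\rho(0)=0$ and $\rho(s)+\rho(1-s)=1$. I assume that it is continuous at $0$; majority premia and other interior jumps are allowed. The value of power $U$ is continuous, strictly increasing, and strictly concave, with $U(0)=0$ and $U(1)=1$. Write

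$$\Gamma(s)=\nu(s)+\nu(1-s)-1,\qquad \gamma=\Gamma(\tfrac12),\qquad \kappa=\frac{U'(0+)}{U'(1-)}\in(1,\infty].$$

Then $0<\Gamma(s)\le\gamma<1$ for $0<s<1$.

Identical platforms give each party an expected payoff of $\frac12$. A party's *gain* is its expected payoff minus $\frac12$, and the *gap* is $d=\|a-b\|$. Equilibrium means pure-strategy Nash equilibrium. Whenever the shock density is symmetric, and continuous and positive at zero, every equilibrium has $d>0$ (Bonomi, 2026, Proposition 1).

### 2.2 Popularity shocks

The following assumption is maintained throughout.

**Assumption 1.** *The shock has distribution function $F$ and an even, strictly positive density $f$. On $[0,\infty)$, $f$ is nonincreasing and continuously differentiable.*

Put $G=F-\frac12$ and $f_0=f(0)$. Then $G$ is odd and is concave on $[0,\infty)$, and $yf(y)\to0$ as $y\to\infty$. Define the elasticity

$$\eta(y)=-\frac{yf'(y)}{f(y)},\qquad y\ge0.$$

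The shock is *regular* if $\eta$ is nondecreasing. This is the increasing proportional likelihood ratio property of Ramos Romero and Sordo Díaz (2001). Logarithmic differentiation shows that a regular shock satisfies

$$f(uy)/f(vy)\ \text{ is nondecreasing in } y\ge 0\quad\text{whenever }0<u\le v. \tag{1}$$

### 2.3 Constituency weights

Order the types so that $\Delta_1\le\dots\le\Delta_N$, and let $S_i=\sum_{j\ge i}s_j$. Define

$$w_i^A=\nu(S_i)-\nu(S_{i+1}),\qquad w_i^B=\nu(1-S_{i+1})-\nu(1-S_i).$$

As $\xi$ passes $\Delta_i$, party $A$ loses $w_i^A$ and party $B$ gains $w_i^B$. This yields Bonomi's rank-weight identity for the gains:

$$I_A=\sum_i w_i^A\,G(\Delta_i),\qquad I_B=-\sum_i w_i^B\,G(\Delta_i). \tag{2}$$

Terms for tied types telescope, so a type may be split into identical subtypes without changing (2).

**Lemma 1 (Ordered weights).** *The ratio $w_i^A/w_i^B$ increases in $i$, lies in $[1/\kappa,\kappa]$, and exceeds one when $S_i\le\frac12$.*

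## 3 Does Polarization Pay?

Let $K=1$ and center each electorate at its median. Following Bonomi, a *spread* moves the left half of the electorate left and the right half right, in the sense of first-order stochastic dominance, with at least one move strict. A spread is *symmetric* if both electorates are symmetric about zero.

### 3.1 Three reversals

Under the wide uniform shock, every spread widens the gap and raises both payoffs. The left party also gains when a group to the right of both platforms and of the median moves farther right (Bonomi, 2026, Propositions 3 and 4).

**Theorem 1 (Reversal).** *Fix any $\rho$ and $U$, and any shock satisfying Assumption 1. Each of the following occurs for a pair of four-type electorates, each with exactly one equilibrium up to party labels.*

*(i) For any prescribed $c>0$, a symmetric spread multiplies the gap by less than $c$.*

*(ii) The rightmost type, which lies to the right of both platforms and of the median, moves farther right. It becomes less likely to support the left party, and that party's payoff falls.*

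*(iii) If $\mathbb E|\xi|<\infty$, a symmetric spread narrows the gap and lowers both parties' payoffs.*

The examples can be placed on a line in $\mathbb R^K$. Projecting a platform onto that line improves it for every voter, so the equilibria do not change. Hence part (iii) also prevents Bonomi's multidimensional polarization result (Proposition 7) from extending to these shocks.

### 3.2 The captive fringe

The electorates consist of two large moderate blocs and two small, distant fringes. Suppose a fringe prefers its own party by a policy margin $y$. It helps the parties in two ways. It supplies loyal votes, worth an amount proportional to $G(y)$. It also draws its party outward, with a force proportional to $yf(y)$, and this makes the rival's moderates more loyal.

Under a uniform shock both effects grow with $y$. With full support the second eventually vanishes: a very extreme fringe is captive, and its party returns to competing for moderates. When the fringes account for a small part of the gap, their total contribution is approximately proportional to $G(y)+yf(y)$. Since

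$$\big(yf(y)\big)'=f(y)\big(1-\eta(y)\big),\qquad \big(G(y)+yf(y)\big)'=f(y)\big(2-\eta(y)\big),$$

this suggests that elasticity one is the threshold for the gap and elasticity two the threshold for payoffs. The next section confirms both.

The fringes in the construction are small, and so are the absolute gains. The comparisons below concern proportional changes.

## 4 How Much Can Be Lost? The Symmetric Case

Write a symmetric electorate as equal masses at $\pm x_j$, where $0\le x_1\le\dots\le x_n$ and repetitions are allowed. The right party's weights on $\pm x_j$ can be written as $p_j(1\pm r_j)/2$, with $p_j>0$. Lemma 1 gives

$$0<r_1\le\dots\le r_n<1.$$

After subdividing types, the two electorates in a symmetric spread have the same shares, hence the same $p_j$ and $r_j$. The new bliss points satisfy $\tilde x_j\ge x_j$, strictly for some $j$.

A *mirror equilibrium* is an equilibrium of the form $(d/2,-d/2)$ with $d>0$. Bonomi's equilibrium has this form in a symmetric electorate, as do the equilibria in Theorem 1(i) and (iii). With $y_j=2dx_j$, identity (2) gives the common gain and the first-order condition:

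$$I=\sum_j p_jr_j\,G(y_j),\qquad \Psi(d,x):=\sum_j p_jf(y_j)\,(r_jy_j-d^2)=0. \tag{3}$$

For a regular shock there is at most one mirror equilibrium (Lemma A.2). There may be none, as Section 5 shows. Call a symmetric spread *comparable* if both electorates have one.

### 4.1 The tail threshold

**Proposition 1 (Cauchy threshold).** *Fix $\rho$, $U$, and a regular shock.*

*(i) Consider a comparable spread, and let $m=2\tilde x_n$ be the range of the new electorate. If $\eta(m^2)\le1$, the gap strictly widens. If $\eta(m^2)\le2$, both payoffs strictly rise.*

*(ii) Every comparable spread raises both payoffs if and only if $\eta\le2$ everywhere, which holds if and only if $\mathbb E|\xi|=\infty$.*

Among Student distributions, polarization therefore always pays exactly when there is at most one degree of freedom. For a normal shock with standard deviation $\sigma$, the gap widens whenever $m^2\le\sigma$, and payoffs rise whenever $m^2\le\sqrt2\,\sigma$. The uniform conclusions thus hold for comparable spreads when disagreement is small relative to electoral uncertainty.

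### 4.2 The worst case

When polarization can hurt, the gap can collapse almost entirely. The parties' gain cannot.

**Theorem 2 (Three-quarters bound).** *Fix $\rho$ and $U$.*

*(i) Let the shock be regular. Suppose a comparable spread changes the gap from $d$ to $td$ and the common gain from $I$ to $\tilde I$. If $t\ge1$, then $\tilde I>I$. If $t<1$, then*

$$\tilde I\ \ge\ (1-t+t^2)\,I\ \ge\ \tfrac34\,I.$$

*(ii) For every $t\in(0,1)$, there are log-concave shocks and comparable spreads whose gap ratio and gain ratio are arbitrarily close to $t$ and $1-t+t^2$. The electorates can be chosen to have four types and a unique equilibrium up to party labels.*

A small fall in the gap costs little insurance. A large fall requires that the voters who sustained the old gap have become nearly captive, and those voters keep supplying insurance. The worst case lies in between, when the gap is halved.

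The extremal shocks approach a uniform distribution, and the spread carries the fringes' switching points beyond its support. Normal shocks also give visible losses. For any variance, the construction can narrow the gap by about a quarter and cost each party about eight percent of its gain.

## 5 A Ceiling on Platform Polarization

In Bonomi's one-issue solution, doubling all bliss points doubles the gap, as long as the shock remains wide. A fixed log-concave shock puts an end to this growth. The next result needs no symmetry of the electorate or of the equilibrium.

**Theorem 3 (Ceiling).**

*(i) Suppose $f$ is log-concave and $\kappa<\infty$. For every dimension, electorate, and power rule, every equilibrium satisfies*

$$d^2<2F^{-1}\!\Big(1-\frac1{2\kappa}\Big).$$

*(ii) For a logistic shock with scale $\sigma$, this bound is $2\sigma\log(2\kappa-1)$. For every finite $\kappa>1$, some $U$ with that $\kappa$ and some two-type electorate have an equilibrium with $d^2$ within $2\sigma\log8$ of the bound.*

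*(iii) If instead $\eta\le2$ everywhere, there is no ceiling. For every $\rho$, $U$, and $L>0$, two equal blocs at $\pm L$ have the equilibrium $(\gamma L,-\gamma L)$.*

The proof of (i) lets each party consider moving to the midpoint of the two platforms. A move inward costs little among a party's distant supporters, who remain safe, and it brings the rival's supporters within reach. When the gap is large, at least one party profits.

For two equal blocs at $\pm L$, condition (3) forces $d=2\gamma L$. Under the hypotheses of (i), such an electorate therefore has no mirror equilibrium when $L$ is large. This is why Section 4 assumes existence.

## 6 Conclusion

Loyal constituencies insure a party, but voters who can be taken for granted stop pulling it away from its rival. A wide uniform shock removes this second effect. Once it is present, polarization can draw platforms together, and under any finite-mean shock in the class studied here it can hurt both parties. For regular shocks and mirror equilibria of symmetric electorates, what remains of the original result is a sharp guarantee: the parties keep three quarters of their gain.

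I have not determined the worst-case loss for asymmetric electorates, or for non-mirror or mixed equilibria.

## References

Ashworth, S. and Bueno de Mesquita, E. (2009). Elections with platform and valence competition. *Games and Economic Behavior*, 67:191–216.

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory*, 26:445–469.

Bernhardt, D., Buisseret, P., and Hidir, S. (2020). The race to the base. *American Economic Review*, 110:922–942.

Bonomi, G. (2026). Divide and diverge: Political competition and the organization of conflict. arXiv:2405.20564, version of August 2026.

Denter, P. (2025). Does ideological polarization lead to policy polarization? arXiv:2502.14712.

Hotelling, H. (1929). Stability in competition. *Economic Journal*, 39:41–57.

Lindbeck, A. and Weibull, J. W. (1987). Balanced-budget redistribution as the outcome of political competition. *Public Choice*, 52:273–297.

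Ramos Romero, H. M. and Sordo Díaz, M. A. (2001). The proportional likelihood ratio order and applications. *Qüestiió*, 25:211–223.

Roughgarden, T. and Tardos, É. (2002). How bad is selfish routing? *Journal of the ACM*, 49:236–259.

Sorokin, C. and Zakharov, A. (2018). Vote-motivated candidates. *Journal of Economic Theory*, 176:232–254.

Zakharov, A. and Sorokin, C. (2014). Policy convergence in a two-candidate probabilistic voting model. *Social Choice and Welfare*, 43:429–446.

## A Proofs and Auxiliary Results

### A.1 Weights and the fringe electorate

**Proof of Lemma 1.** The weight $w_i^A$ is the increment of $U$ over $[\rho(S_{i+1}),\rho(S_i)]$, and $w_i^B$ is its increment over the reflection of that interval about $\frac12$. Their ratio is therefore a ratio of secant slopes, and lies in $[1/\kappa,\kappa]$. As $i$ rises, the first interval moves left and the second moves right, so the ratio increases. If $S_i\le\frac12$, the first interval lies to the left of the second, so the ratio exceeds one. ∎

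**The construction.** Fix $k,z>0$. For small $s>0$ and $\theta\in[0,1]$, put $\varepsilon=\sqrt{\Gamma(s)}$ and consider this electorate:

| Type | Share | Bliss point |
|---|---|---|
| Left fringe | $s$ | $-z/(2\varepsilon)$ |
| Left moderates | $\frac12-s$ | $-k\varepsilon/(2\gamma)$ |
| Right moderates | $\frac12-s$ | $k\varepsilon/(2\gamma)$ |
| Right fringe | $s$ | $(z+\theta)/(2\varepsilon)$ |

Continuity of $\rho$ at zero gives $\varepsilon\to0$ as $s\to0$. Define $\omega_s$ by $1-\nu(1-s)=\omega_s\varepsilon^2$. The right party has weight $\omega_s\varepsilon^2$ on the left fringe and $\nu(s)=(1+\omega_s)\varepsilon^2$ on the right fringe. By concavity of $U$, the ratio $(1+\omega_s)/\omega_s$ increases as $s$ falls, so $\omega_s$ tends to some $\omega\in[0,\infty)$. The weights on the right and left moderates tend to $(1\pm\gamma)/2$. The left party has the same weights in reverse order.

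Write $a=\varepsilon\alpha$, $b=\varepsilon\beta$, and $\delta=\alpha-\beta$. The advantages $\Delta_i$ of the left fringe, the moderates, and the right fringe are

$$-\delta\big(z+\varepsilon^2(\alpha+\beta)\big),\qquad \varepsilon^2\delta\big(\pm k/\gamma-\alpha-\beta\big),\qquad \delta\big(z+\theta-\varepsilon^2(\alpha+\beta)\big). \tag{A.1}$$

Suppose $\alpha\ge\beta$. By (2), the gains divided by $\varepsilon^2$ converge as $s\to0$, uniformly for bounded $(\alpha,\beta,\theta)$, to

$$\begin{aligned}
W_A&=f_0(\beta^2-\alpha^2+k\delta)+(1+\omega)\,G\big((z+\theta)\delta\big)-\omega\, G(z\delta),\\
W_B&=f_0(\alpha^2-\beta^2+k\delta)+(1+\omega)\,G(z\delta)-\omega\, G\big((z+\theta)\delta\big).
\end{aligned} \tag{A.2}$$

Let $J(\delta)=f_0k\delta+G(z\delta)$, which is concave for $\delta\ge0$. Let $\delta^*$ be the unique positive solution of $f_0\delta=J'(\delta)$, that is,

$$f_0\delta=f_0k+zf(z\delta). \tag{A.3}$$

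**Lemma A.1 (Fringe equilibrium).** *There are $s_0,\theta_0>0$ such that, for $0<s\le s_0$ and $0\le\theta\le\theta_0$, the electorate has exactly one equilibrium with $a\ge b$. It is a mirror equilibrium when $\theta=0$. As $s\to0$ with $\theta$ fixed, $(a,b)/\varepsilon$ converges to a solution of $\partial_\alpha W_A=\partial_\beta W_B=0$. This solution equals $(\delta^*/2,-\delta^*/2)$ at $\theta=0$ and is differentiable in $\theta$ there.*

**Proof.** *Step 1: platforms are of order $\varepsilon$.* Take $s$ small enough that the moderates lie in $[-1,1]$. The fringes have total weight $O(\varepsilon^2)$.

Choose $R>2$ with $F(R^2-2R)>\nu(\frac12)$. If $|a|,|b|>R$, either party can move to $0$ and obtain at least $(1-O(\varepsilon^2))F(R^2-2R)$. For small $s$, this exceeds $\nu(\frac12)$. But the two payoffs sum to at most $1+\gamma=2\nu(\frac12)$. So in any equilibrium some platform lies in $[-R,R]$.

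Now let $|b|\le R$. A platform with $|a|\ge R+3$ has advantage at most $-3$ with both moderate types. It earns at most $F(-3)+O(\varepsilon^2)<\frac12$, which is worse than copying $b$. Thus best responses exist and lie in $[-R-3,R+3]$.

Each one-sided derivative of the payoff has the form $2\sum_i w_if(\Delta_i)(x_i-a)$, where $w$ is the right or the left party's weight vector. A best response therefore lies between two means of the form

$$\frac{\sum_i w_if(\Delta_i)\,x_i}{\sum_i w_if(\Delta_i)}.$$

The numerator is $O(\varepsilon)$, and the denominator is at least $\frac12f\big((R+4)^2\big)$. Hence every best response to $|b|\le R$ satisfies $|a|\le C\varepsilon$, for a constant $C>\delta^*$ independent of $s$ and $\theta$. Applying this twice shows that every equilibrium has $|\alpha|,|\beta|\le C$.

*Step 2: the first-order conditions have one solution.* Let $T=\{C\ge\alpha\ge\beta\ge-C\}$. Let $H_{s,\theta}:T\to\mathbb R^2$ be minus the vector of own-platform derivatives of the scaled gains, using (A.2) when $s=0$. For $s>0$, its first coordinate is

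$$-2\sum_i w_i^A f(\Delta_i)\,(x_i/\varepsilon-\alpha),$$

and its second is analogous.

Let $(s,\theta)\to0$. Each factor $w_i^A(x_i/\varepsilon-\alpha)$ is affine with convergent coefficients. For a fringe, (A.1) shows that $|\Delta_i|$ is a polynomial on $T$ converging to $z\delta$, so $f(\Delta_i)\to f(z\delta)$ in $C^1(T)$. For a moderate, $\Delta_i\to0$ in $C^1(T)$ and $f$ is locally Lipschitz, so $f(\Delta_i)\to f_0$ in Lipschitz norm. Thus both the supremum and the Lipschitz constant of $H_{s,\theta}-H_{0,0}$ tend to zero.

The map $H_{0,0}$ is the gradient of $f_0(\alpha^2+\beta^2)-J(\alpha-\beta)$, which is $2f_0$-strongly convex on $T$. Hence, for small $(s,\theta)$,

$$\big\langle H_{s,\theta}(u)-H_{s,\theta}(v),\,u-v\big\rangle\ \ge\ f_0\|u-v\|^2\qquad(u,v\in T). \tag{A.4}$$

So $H_{s,\theta}$ has at most one zero.

The map $H_{0,0}$ vanishes at the interior point $u^*=(\delta^*/2,-\delta^*/2)$. On any small circle around $u^*$, we have $\langle H_{s,\theta}(u),u-u^*\rangle>0$ once $(s,\theta)$ is small enough. Brouwer's theorem then gives a zero inside the circle. The zero therefore exists and tends to $u^*$ as $(s,\theta)\to0$.

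For fixed $\theta$, uniform convergence and (A.4) imply that this zero converges to the zero of $H_{0,\theta}$ as $s\to0$. The latter is differentiable at $\theta=0$ by the implicit function theorem, since (A.4) makes the Jacobian invertible.

*Step 3: the solution is the only equilibrium.* By Step 1, only deviations in $[-C,C]$ matter. On $[-C,C]^2$, as $(s,\theta)\to0$, party $A$'s scaled gain converges uniformly to

$$f_0(\beta^2-\alpha^2)+J(|\alpha-\beta|).$$

At $\beta=-\delta^*/2$, this function is uniquely maximized over $\alpha\ge\beta$ at $\delta^*/2$. Every $\alpha<\beta$ does strictly worse than its reflection $2\beta-\alpha$. By compactness, for small $(s,\theta)$, every $\alpha\in[-C,\beta]$ is strictly worse for $A$ than its position at the zero of $H_{s,\theta}$. On $[\beta,C]$, its gain is strictly concave by (A.4). So $A$ is best responding, and the same argument applies to $B$.

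Conversely, an equilibrium with $a\ge b$ has $a>b$, lies in $\varepsilon T$, and satisfies the first-order conditions. It is therefore this zero. When $\theta=0$, the reflection $(a,b)\mapsto(-b,-a)$ preserves equilibria, so uniqueness gives $a=-b$. ∎

### A.2 Reversals

**Proof of Theorem 1.** Given $y>0$ and $t\in(0,1)$, set

$$\delta=\sqrt{\frac{yf(y)}{(1-t)f_0}},\qquad k=t\delta,\qquad z=\frac y\delta .$$

Then $\delta$ solves (A.3). At $\theta=0$, the limiting scaled gain is

$$J(\delta)=G(y)+\frac t{1-t}\,yf(y).$$

*Parts (i) and (iii).* Keep $k$ and $s$ fixed and replace $z$ by $\tilde z>z$. This is a symmetric spread. The new solution $\tilde\delta$ of (A.3) satisfies

$$0\le f_0(\tilde\delta-k)\le\tilde zf(\tilde zk)\longrightarrow0\qquad\text{as }\tilde z\to\infty.$$

So $\tilde\delta\to t\delta$, and the new limiting scaled gain tends to $\frac12+f_0k^2=\frac12+\frac{t^2}{1-t}yf(y)$.

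Choose $\tilde z$ large and then $s$ small. By Lemma A.1, each electorate has a unique equilibrium up to labels, and it is a mirror equilibrium. The gap ratio is arbitrarily close to $t$, and the gain ratio is arbitrarily close to

$$\mathcal R(y,t)=\frac{(1-t)/2+t^2\,yf(y)}{(1-t)\,G(y)+t\,yf(y)}. \tag{A.5}$$

Taking $t<c$ proves (i).

The denominator of (A.5) minus its numerator equals

$$(1-t)\big[t\,yf(y)-(1-F(y))\big].$$

If $\mathbb E|\xi|<\infty$, the positive function $y(1-F(y))$ tends to zero at infinity. Its derivative is then negative at some $y>0$, which means that $yf(y)>1-F(y)$. For this $y$ and $t$ close to one, $\mathcal R(y,t)<1$. This proves (iii). For the standard normal, $\mathcal R(1.7,0.75)\approx0.92$, which is the figure quoted in Section 4.2.

*Part (ii).* Since $yf(y)$ is positive and tends to zero, we can choose $y$ with

$$u:=f(y)+yf'(y)<0.$$

Take any $t\in(0,1)$, and put $q=-z^2f'(y)>0$. Differentiating $\partial_\alpha W_A=\partial_\beta W_B=0$ with respect to $\theta$ at zero gives

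$$2f_0\alpha'=(1+\omega)u-q\delta',\qquad -2f_0\beta'=-\omega u-q\delta'.$$

Therefore

$$\delta'=\frac{u}{2(f_0+q)},\qquad 2f_0\alpha'=u\Big[1+\omega-\frac q{2(f_0+q)}\Big]<0.$$

At $\theta=0$ we have $\partial_\beta W_B=0$ and $\partial_\alpha W_B=2f_0\alpha+J'(\delta)=2f_0\delta$. Hence

$$\frac{dW_B}{d\theta}=2f_0\delta\alpha'-\omega\delta f(y)<0.$$

Party $A$'s limiting advantage with the right fringe is $(z+\theta)\delta$, whose derivative is $\delta+z\delta'$. Since $zu=zf(y)-\delta q>-\delta q$, this derivative exceeds $\delta/2$.

Fix a small $\theta>0$, so that $W_B$ is strictly lower and this advantage strictly higher than at $\theta=0$. By Lemma A.1, both inequalities hold in the actual equilibria for small $s$. ∎

### A.3 Symmetric electorates

**Lemma A.2 (Mirror candidates).** *Let the shock be regular.*

*(i) If $d>0$ solves $\Psi(d,x)=0$ and $h/f$ is nondecreasing on $[0,\infty)$, then $\sum_j p_jh(y_j)(r_jy_j-d^2)\ge0$.*

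*(ii) The equation $\Psi(d,x)=0$ has exactly one positive root. The root is less than $2x_n$, and there*

$$d\,\partial_d\Psi=-(d^2P+Q),$$

*where $P=\sum_jp_jf(y_j)>0$ and $Q=\sum_jp_jf(y_j)\eta(y_j)(r_jy_j-d^2)\ge0$.*

**Proof.** The sequences $h(y_j)/f(y_j)$ and $r_jy_j-d^2$ are both nondecreasing. They therefore have nonnegative covariance under probabilities proportional to $p_jf(y_j)$. The second has mean zero, which proves (i).

The function $\Psi$ is positive for small $d>0$ and negative for $d\ge2x_n$. Differentiation gives

$$d\,\partial_d\Psi=\sum_jp_jf(y_j)\big[r_jy_j-2d^2-\eta(y_j)(r_jy_j-d^2)\big].$$

At a root this equals $-(d^2P+Q)$, and $Q\ge0$ by (i) with $h=\eta f$. Every positive root is thus a strict downward crossing, so there is only one. ∎

**Proof of Proposition 1.** Move the bliss points linearly from $x$ to $\tilde x$ and follow the root $d$. By Lemma A.2 it varies differentiably, and $y_j<m^2$ throughout. The intermediate roots need not be equilibria.

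Write $f_j$, $f'_j$, and $\eta_j$ for values at $y_j$, and let $\lambda=d^2P/(d^2P+Q)\in(0,1]$. Implicit differentiation, together with $\sum_jp_jr_jy_jf_j=d^2P$, yields

$$\frac{\partial\log d}{\partial x_j}=\frac{2dp_j}{d^2P+Q}\Big[r_jf_j(1-\eta_j)+d^2|f'_j|\Big],$$

$$\frac{\partial I}{\partial x_j}=2dp_j\Big[r_jf_j\big(1+\lambda(1-\eta_j)\big)+\lambda d^2|f'_j|\Big].$$

Both terms in the first bracket are nonnegative when $\eta_j\le1$, and both terms in the second are nonnegative when $\eta_j\le2$. In each case the sum is positive, since either $f'_j\ne0$ or $\eta_j=0$. Integrating along the path proves (i).

If $\eta\le2$ everywhere, then $y^2f(y)$ is nondecreasing, so $\mathbb E|\xi|=\infty$. By (i), every comparable spread raises both payoffs. Otherwise $\eta(y_0)>2$ for some $y_0$. Regularity gives $f(y)=O(y^{-\eta(y_0)})$, so $\mathbb E|\xi|<\infty$, and Theorem 1(iii) supplies a comparable spread that lowers both payoffs. ∎

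**Proof of Theorem 2.** *Part (i).* Put $D=d^2$, $y_j=2dx_j$, and $Y_j=2d\tilde x_j\ge y_j$. Applied to the new electorate, (3) reads

$$\tilde I=\sum_jp_jr_j\,G(tY_j),\qquad \sum_jp_jf(tY_j)\,(r_jY_j-tD)=0. \tag{A.6}$$

If $t\ge1$, the first equation gives $\tilde I>I$. Suppose that $t<1$, and define

$$M(y)=\int_t^1f(uy)\,du,\qquad \Lambda(y)=\frac{M(y)}{f(ty)}.$$

Then $G(y)-G(ty)=yM(y)$. By (1), $M/f$ is nondecreasing and $\Lambda$ is nonincreasing. Since $y_j$ and $r_jy_j$ are both nondecreasing in $j$, there is $c>0$ such that

$$\Lambda(y_j)\ge c\ \text{ if } r_jy_j\le tD,\qquad \Lambda(y_j)\le c\ \text{ if } r_jy_j>tD.$$

I claim that for every $j$, with the index suppressed,

$$r\big[G(y)-G(tY)\big]\ \le\ tD\,M(y)+c\,f(tY)\,(rY-tD). \tag{A.7}$$

Let $\ell=G(y)-G(tY)$. Since $Y\ge y$, we have both $\ell\le yM(y)$ and $\ell\le YM(Y)$.

If $ry\le tD$, then $M(y)\ge cf(ty)\ge cf(tY)$. Hence

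$$r\ell\le tD\,M(y)-M(y)(tD-ry)\le tD\,M(y)+cf(tY)(ry-tD).$$

This implies (A.7), because $y\le Y$.

If $ry>tD$, then $y>0$ and $\Lambda(Y)\le\Lambda(y)\le c$, so $\ell\le cYf(tY)$. Split $r$ into two positive parts and apply one bound on $\ell$ to each:

$$r\ell=\frac{tD}y\,\ell+\Big(r-\frac{tD}y\Big)\ell\ \le\ tD\,M(y)+cf(tY)\Big(rY-tD\,\frac Yy\Big).$$

This implies (A.7), because $Y/y\ge1$.

Multiply (A.7) by $p_j$ and sum. The terms containing $c$ cancel by (A.6), so

$$I-\tilde I\le tD\sum_jp_jM(y_j)\le t\sum_jp_jr_jy_jM(y_j)=t\sum_jp_jr_j\big[G(y_j)-G(ty_j)\big]\le t(1-t)\,I.$$

The second inequality is Lemma A.2(i) with $h=M$. The last uses $G(ty)\ge tG(y)$, which follows from concavity.

*Part (ii).* For integers $N\ge1$, take $f(y)$ proportional to $\exp(-y^{2N})$. These densities are log-concave and satisfy Assumption 1. For fixed $y\in(0,1)$, both $G(y)$ and $yf(y)$ tend to $y/2$ as $N\to\infty$. By (A.5),

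$$\mathcal R(y,t)\longrightarrow\frac{1-t+t^2y}{y},$$

which tends to $1-t+t^2$ as $y\uparrow1$. Choose $y$ close to one, then $N$ large, and then $\tilde z$ and $s$ as in the proof of Theorem 1. ∎

### A.4 The ceiling

**Proof of Theorem 3.** *Part (i).* Let $c=d^2/4$ and $\bar F=1-F$. Suppose that an equilibrium violates the bound, so that $2\kappa\bar F(2c)\le1$.

If $A$ moves to $(a+b)/2$, each $\Delta_i$ becomes $\Delta_i/2+c$. If $B$ does so, each becomes $\Delta_i/2-c$. Neither move changes the ranking of types. By (2), the two deviation profits sum to $\sum_iZ_i$, where

$$Z_i=w_i^A\big[F(\Delta_i/2+c)-F(\Delta_i)\big]+w_i^B\big[F(\Delta_i)-F(\Delta_i/2-c)\big].$$

If $|\Delta_i|\le2c$, both brackets are nonnegative and at least one is positive.

If $\Delta_i>2c$, put $u=\Delta_i/2-c>0$. The first bracket is negative, and $w_i^A\le\kappa w_i^B$ by Lemma 1. Thus

$$Z_i\ge w_i^B\big[\bar F(u)-\kappa\bar F(u+2c)+(\kappa-1)\bar F(\Delta_i)\big].$$

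A log-concave density has a log-concave survival function (Bagnoli and Bergstrom, 2005). Since $\bar F(0)=\frac12$,

$$\kappa\bar F(u+2c)\le2\kappa\bar F(2c)\,\bar F(u)\le\bar F(u).$$

So $Z_i>0$. The case $\Delta_i<-2c$ follows by exchanging the parties. Every $Z_i$ is positive, so one of the two deviations is profitable, a contradiction.

*Parts (ii) and (iii).* Place equal blocs at $\pm L$, and let $b=-\gamma L$ and $a=\alpha L$. By symmetry, it suffices to show that $\alpha=\gamma$ is a best response. Party $A$'s payoff is

$$\tfrac{1+\gamma}2\,F(\Delta_+)+\tfrac{1-\gamma}2\,F(\Delta_-),\qquad \Delta_\pm=b^2-a^2\pm2|a-b|L.$$

Any $a<b$ is worse than its reflection $2b-a$. For $\alpha>-\gamma$, the derivative in $a$ is

$$L\big[(1+\gamma)(1-\alpha)f(\Delta_+)-(1-\gamma)(1+\alpha)f(\Delta_-)\big],$$

which is negative for $\alpha\ge1$. Put $\psi(v)=\log\frac{1+v}{1-v}$. On $(-\gamma,1)$, the derivative has the sign of $\gamma-\alpha$ provided that

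$$\big|\log f(\Delta_+)-\log f(\Delta_-)\big|<|\psi(\gamma)-\psi(\alpha)|\qquad\text{for }\alpha\ne\gamma. \tag{A.8}$$

It remains to verify (A.8) in each case.

For (ii), inverting the logistic distribution function gives the stated form of the bound. Let $\chi(v)=-\log(1-v)$, and choose $L$ so that $2L^2/\sigma=\chi(\gamma^2)/\gamma^2$. The logistic log-density is even and $1/\sigma$-Lipschitz. So the left side of (A.8) is at most

$$\frac{|\Delta_++\Delta_-|}\sigma=\frac{\chi(\gamma^2)}{\gamma^2}\,|\gamma^2-\alpha^2|\le|\chi(\gamma^2)-\chi(\alpha^2)|,$$

where the inequality holds because $\chi$ is convex and $\chi(0)=0$. Now $\psi(v)=\chi(v^2)+2\log(1+v)$, and the increments of both summands from $\alpha$ to $\gamma$ have the sign of $\gamma-\alpha$. Hence (A.8) holds.

The resulting equilibrium has $d^2=4\gamma^2L^2=-2\sigma\log(1-\gamma^2)$. Let $U'$ be continuous and strictly decreasing, with endpoint ratio $\kappa$, and let it approach a single step at $\frac12$. Then $\gamma\to(\kappa-1)/(\kappa+1)$, and

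$$d^2\longrightarrow2\sigma\log\frac{(\kappa+1)^2}{4\kappa}>2\sigma\log(2\kappa-1)-2\sigma\log8.$$

For (iii), put $v=(\gamma-\alpha)/2$, so that $\Delta_+/|\Delta_-|=(1+v)/(1-v)$. Since $0\le\eta\le2$, the left side of (A.8) is at most $2|\psi(v)|$. This is the increment of $\psi$ over the interval of length $|\gamma-\alpha|$ centered at zero. The derivative $\psi'$ is even and strictly increasing on $[0,1)$, so every other interval of that length has a larger increment. The interval between $\alpha$ and $\gamma$ is not centered at zero, since $\alpha>-\gamma$. Thus (A.8) holds for every $L$. ∎
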